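# The price of higher rank: Recognising strongly learnable grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark (2021) gave a strong learning algorithm for a class $\mathfrak P_r$ of probabilistic context-free grammars (PCFGs) with right hand sides of length at most $r$. He left open whether one can decide that a grammar meets the conditions of the class, or that a PCFG defines the same distribution as a member of some $\mathfrak P_r$. We show that both problems are undecidable, even for unambiguous linear grammars in Chomsky normal form. Moreover, the underlying class of grammars has no decidable extension in which the language still determines the grammar. For probabilistic finite automata with rational weights, by contrast, the second problem is decidable. For an automaton with $n$ states the least suitable $r$, if there is one, is at most $2^{O(n^4)}$, and it can be as large as $e^{(1+o(1))\sqrt{n\ln n}}$.

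**Keywords:** context-free grammars; strong learning; undecidability; descriptional complexity.

## 1. Introduction

Clark (2021), extending Clark and Fijalkow (2020), showed that certain PCFGs can be recovered from strings alone, both their productions and their probabilities. For each $r\ge2$ he defines a class $\mathfrak G_r$ of context-free grammars (CFGs) that are anchored, minimal, complete and locally unambiguous, and a corresponding class $\mathfrak P_r$ of PCFGs. Grammars in $\mathfrak G_r$ with the same language are isomorphic, and an algorithm that is told $r$ learns every member of $\mathfrak P_r$.

His Section 6 raises three issues. Membership in $\mathfrak G_r$ is suspected, without proof, to be undecidable. It is asked whether one can tell if a given PCFG has an equivalent in some $\mathfrak P_r$. And an example shows that the classes are not nested, so that raising $r$ can void the guarantee. We approach all three through the *spectrum* of a language: the set of $r$ for which it has a grammar in $\mathfrak G_r$.

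Firstly, we show that the spectrum is an interval, and we construct unambiguous linear grammars whose spectrum is controlled by any given recursively enumerable set. It follows that membership in $\mathfrak G_r$ is $\Sigma^0_1$-complete, that the question about PCFGs is undecidable, and that it is $\Pi^0_2$-complete whether a grammar in $\mathfrak G_2$ survives every increase of $r$. Secondly, relaxing the conditions cannot help: no decidable class containing $\mathfrak G_2$ has the isomorphism property. Finally, we determine how large $r$ may have to be. For a language given by a CFG there is no bound computable even with an oracle for the halting problem. For a language given by a finite automaton there is a single exponential bound, and the whole spectrum can be computed.

Kanazawa and Kappé (2018) study related decision problems for another learnable class, the congruential grammars. An anchored grammar exposes its sentential forms, so our negative results are related to the undecidability of equality of sets of sentential forms (Blattner, 1973; Salomaa, 1973). The additional difficulty is that one must control every valid production, of every length, in the constructed language. The closest positive result is that of Bucher and Hagauer (1983), who decide whether a regular language has a pure context-free grammar. Their question involves neither the structural conditions nor probabilities.

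## 2. Technical Preliminaries

We write a CFG as $G=\langle\Sigma,V,S,P\rangle$ and its language as $\mathcal L(G)$. Languages are nonempty, omit the empty string, and use every terminal. A *production*, whether or not it belongs to $P$, has one of two forms:

- $A\to B_1\dots B_k$, with $k\ge1$ and all $B_i\in V\setminus\{S\}$, which has rank $k$;
- $A\to a$, with $A\ne S$ and $a\in\Sigma$, which is *lexical* and has rank $0$.

Identity productions $A\to A$ are always excluded. For $r\ge2$, $\mathcal G_r$ is the class of grammars with productions of rank at most $r$, and $\mathrm{rk}(G)$ is the least such $r$ for $G$. A production $A\to\alpha$ is *derivable* if $A\Rightarrow^+\alpha$. A grammar is *linear* if each right hand side has at most one occurrence of a nonterminal with nonlexical productions. The productions of a PCFG have positive probability.

A *sentential form* is a string over $V\cup\Sigma$ derivable from $S$, including $S$ itself. It is the frontier of a *partial tree*. If there is no unary cycle $A\Rightarrow^+A$, the derivations of any given string have bounded length.

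The *distribution* of a string $w$ in a language $L$ is the set of contexts $w^\triangleright=\{u\Box v\mid uwv\in L\}$. A terminal $a$ is *essential* if some context of $a$ belongs to no $b^\triangleright$ with $b\in\Sigma$ and $b^\triangleright\subsetneq a^\triangleright$.

We use the standard facts that halting is $\Sigma^0_1$-complete, and that for recursively enumerable (r.e.) sets, being equal to $\mathbb N$ is $\Pi^0_2$-complete and being finite is $\Sigma^0_2$-complete (Rogers, 1967).

## 3. Structural Conditions

The following definitions, apart from the spectrum, are those of Clark (2021).

**Definition 1** *A grammar is anchored if each $A\neq S$ has a terminal $\phi(A)$ that occurs in the production $A\to\phi(A)$ and in no other. We extend $\phi$ to a homomorphism fixing $\Sigma$, and set $\phi(S)^\triangleright=\{\Box\}$.*

*A production $A\to\alpha$ is valid if $\phi(A)^\triangleright\subseteq\phi(\alpha)^\triangleright$. It is redundant if $\alpha=\beta\delta\gamma$ for valid productions $A\to\beta B\gamma$ and $B\to\delta$.*

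*An anchored grammar in $\mathcal G_r$ is complete if its productions are exactly the valid irredundant ones of rank at most $r$. It is minimal if no anchored grammar in $\mathcal G_r$ for its language has fewer nonterminals.*

**Definition 2** *A production $A\to B_1\dots B_k$ is locally unambiguous (LUA) if there is a sentence $uw_1\dots w_kv$ in every tree of which that production is used with its children spanning the displayed $w_1,\dots,w_k$. A production $A\to a$ is LUA if there is a sentence $uav$ in every tree of which it produces the displayed $a$. A grammar is LUA if all its productions are.*

**Definition 3** *$\mathfrak G_r$ consists of the anchored, minimal, complete and LUA grammars in $\mathcal G_r$. $\mathfrak P_r$ consists of the PCFGs of finite expected length over these grammars. The spectrum $\mathrm{Sp}(L)$ is the set of $r$ such that $L$ has a grammar in $\mathfrak G_r$.*

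We need three facts about an anchored grammar with language $L$.

**(F1)** A string $\alpha$ not containing $S$ is a sentential form iff $\phi(\alpha)\in L$, since an anchor can come only from its own nonterminal. Hence derivable productions are valid, and adding a valid production leaves $L$ unchanged.

**(F2)** Suppose that anchors of distinct nonterminals have distinct distributions. This holds in a complete grammar, as otherwise an anchoring production would be redundant. Then the valid productions contain no unary cycle, so repeated splitting of redundant productions terminates. Thus every valid production of rank at most $r$ can be derived from irredundant ones of rank at most $r$. Also, a production with a derivation of more than one step is redundant.

**(F3)** If $G\in\mathfrak G_r$, then $A\mapsto\phi(A)^\triangleright$ is a bijection from $V\setminus\{S\}$ to the distributions of the essential terminals (Clark, 2021, Lemmas 8 and 9 and Theorem 10). Conversely, an anchored grammar with this property is minimal. Indeed, in any anchored grammar each context of a terminal $a$ is a context of an anchor $b$ with $b^\triangleright\subseteq a^\triangleright$, so every essential distribution is that of an anchor.

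We first extend the isomorphism theorem across ranks.

**Lemma 4** *If $G\in\mathfrak G_r$ and $H\in\mathfrak G_{r'}$ have the same language $L$, they are isomorphic. The set $\mathrm{Sp}(L)$ is then an interval, possibly infinite, with least element $\mathrm{rk}(G)$.*

**Proof** Let $r\le r'$ and identify the nonterminals by (F3). By completeness every production of $G$ is in $H$. Any further production of $H$ would fail to be LUA, since each sentence has a tree in $G$. Finally, the definitions give $G\in\mathfrak G_k$ whenever $\mathrm{rk}(G)\le k\le r$. ■

Local unambiguity quantifies over whole trees, but it can be tested one step at a time. A *reduction* of a sentential form $\alpha$ is a factorisation $\alpha=\lambda\beta\rho$, together with a production $A\to\beta$ in $P$, such that $\lambda A\rho$ is a sentential form.

**Lemma 5** *In an anchored grammar without unary cycles, $\pi=A\to\beta$ is LUA iff some sentential form has exactly one reduction and that reduction uses $\pi$. If $\pi$ is not lexical, such a form contains no terminals.*

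**Proof** Let $\alpha$ be such a form. Removing anchoring productions from any tree of $\phi(\alpha)$ gives a partial tree with frontier $\alpha$. This has an internal node whose children are all leaves. That node gives a reduction, so it is $\pi$ at the required position. Thus $\phi(\alpha)$ shows that $\pi$ is LUA. A terminal in $\alpha$ always gives a lexical reduction, which proves the last claim.

Conversely, call a sentential form with a marked occurrence of $\beta$ *good* if every partial tree for it has a $\pi$-node whose children are the marked leaves. If $\pi$ is LUA, the form $u\beta v$ obtained from Definition 2 is good. For lexical $\pi$ this is the definition. Otherwise, extend a partial tree by trees for the $w_i$. The promised $\pi$-node has a child $B_i$ spanning $w_i$, and without unary cycles this child must be the $i$th marked leaf.

A good form has a reduction at the mark. Suppose it has another. Take a partial tree for the form reduced in this other way, and undo the reduction. The resulting tree contains both steps, so they involve disjoint sets of leaves, and the $\pi$-node was already present. The reduced form is therefore good. Repeating this must terminate, at a form whose only reduction is the marked one. ■

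**Lemma 6** *The set of pairs $(G,r)$ with $G\in\mathfrak G_r$ is r.e.*

**Proof** Consider these conditions on an anchored grammar $G\in\mathcal G_r$.

1. It has no unary cycle, and none of its productions has a derivation of more than one step.
2. Every underivable production of rank at most $r$ is invalid.
3. It is LUA.
4. For each $A\ne S$, the anchor $\phi(A)$ has a context shared with no $\phi(C)$ such that $C\ne S$ and $C\Rightarrow^+A$.

The first is decidable. Given the first, each of the others asks for finitely many witnesses that can be checked by parsing. By (F1) and (F2), conditions 1 and 2 together are equivalent to completeness. Under them, $\phi(C)^\triangleright\subsetneq\phi(A)^\triangleright$ iff $C\Rightarrow^+A$, for $C\ne S$. By the last sentence of (F3), condition 4 then says that the anchors are essential. Given conditions 1–3, this is equivalent to minimality by (F3). ■

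### 3.1. Plain grammars

A grammar is *plain* if it has one nonterminal for each terminal, anchored by that terminal, besides $S$. We then use one symbol for both and leave the lexical productions implicit. The right hand sides of $S$ are called *axioms*. These are the pure context-free grammars of Maurer et al. (1980).

**Lemma 7** *Suppose that distinct terminals have incomparable distributions in $L$.*

*(a) Any grammar for $L$ in any $\mathfrak G_r$ is plain and contains every valid irredundant axiom.*

*(b) Let $G\in\mathcal G_r$ be an unambiguous plain grammar for $L$ in which every valid production of rank at most $r$ is derivable. Then $G\in\mathfrak G_r$.*

**Proof** Every terminal is essential, so (F3) gives plainness in (a) and minimality in (b). A valid axiom is a sentence and so is derivable; if it is irredundant, the derivation has one step. This proves (a). In (b), unambiguity gives LUA and condition 1 of the previous proof, and condition 2 is assumed. ■

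To *probe* a symbol $X$ is to add two new letters $z_X,\bar z_X$ and the axioms $Xz_X$ and $z_X\bar z_X$. The contexts $\Box\bar z_X$ and $z_X\Box$ each accept just one string, so the new letters have no valid nonlexical productions. Moreover $X\to\beta$ can be valid only if $\beta z_X$ is a sentence.

## 4. Grammars with a prescribed spectrum

Let $\mathcal R$ be a finite string rewriting system over an alphabet $\Delta$ containing $1$. Let $x\in\Delta^+$, and put
$$K=\{n\ge0\mid x\Rightarrow_{\mathcal R}^*1^n\}.$$
Every r.e. set arises effectively in this way with $|x|=1$, using a type-0 grammar. It also arises effectively with one fixed $\mathcal R$, simulating a universal machine, and a suitable $x$.

We use the usual encoding as a correspondence problem (Floyd, 1964). Let $(g_i,h_i)_{i\in I}$ list the rules of $\mathcal R$ and the pairs $(d,d)$ for $d\in\Delta\cup\{\sharp\}$, where $\sharp$ is new. Extend $g$ and $h$ to homomorphisms on $I^*$. Then
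$$n\in K\iff g(\sigma)\,\sharp\,1^n=x\,\sharp\,h(\sigma)\ \text{ for some }\sigma\in I^*. \tag{1}$$
Indeed, $g(\sigma)=c_0\sharp\cdots\sharp c_k$ and $h(\sigma)=c_0'\sharp\cdots\sharp c_k'$ with $c_j\Rightarrow^*_{\mathcal R}c'_j$. The equation says that $c_0=x$, $c_{j+1}=c_j'$ and $c_k'=1^n$. Conversely, every derivation can be written in this way.

We build a plain grammar $G$. Its *left letters* are those of $\Lambda=I\cup\{\mathtt c,\mathtt t\}$ and one more, $\mathtt e$. Its *right letters* are those of $\Gamma=\Delta\cup\{\sharp,\dashv\}$. Letters are never rewritten. There are also *states*, with productions $X\to aY$ emitting a left letter or $X\to Yd$ emitting a right letter. Every state will be *deterministic*: its productions emit distinct letters, all on the same side. We write $\tilde y$ for the reversal of $y$.

**The generator.** Take the productions
$$S\to Q_0\,\tilde x,\qquad Q_0\to Q_1\,\sharp,\qquad Q_1\to i\,Q_1\,\tilde h_i\quad(i\in I),\qquad Q_1\to\mathtt c\,A\dashv,\qquad A\to\mathtt c\,Q_0.$$
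Split those of $Q_1$ into binary productions with fresh states, emitting the left letter first. All these states are *generator states*. Each is reachable from $A$; this is the purpose of the last production. The contexts that this part gives to $A$ have the form
$$\sigma\,\mathtt c\,u\ \Box\ \tilde y,\qquad\text{where }\sigma\in I^*,\ u\in(I\cup\{\mathtt c\})^*,\text{ and }y\text{ begins with }x\,\sharp\,h(\sigma)\dashv. \tag{2}$$
For every $\sigma\in I^*$, every generator state has a context of this form.

**The checker.** Define $f$ on $\Lambda^*\mathtt e$ letter by letter. Before the first $\mathtt c$, an index $i$ becomes $g_i$. The first $\mathtt c$ becomes $\sharp$, and each later $\mathtt t$ becomes $1$. The letter $\mathtt e$ becomes $\dashv$. Everything else is erased. Thus, for $\sigma\in I^*$,
$$f(\sigma\,\mathtt c\,v\,\mathtt e)=g(\sigma)\,\sharp\,1^{|v|_{\mathtt t}}\dashv,$$
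where $|v|_{\mathtt t}$ counts occurrences of $\mathtt t$. Two strings *clash* if neither is a prefix of the other.

The checker has states $U$ and $B$, with productions
$$U\to aU\quad(a\in\Lambda),\qquad U\to\mathtt eB,\qquad B\to Bd\quad(d\in\Gamma).$$
Its other states record whether $\mathtt c$ and $\mathtt e$ have been emitted, and hold a buffer containing a suffix of the image of one letter. They behave as follows.

- With an empty buffer and $\mathtt e$ not yet emitted, the state emits any left letter and loads its image under $f$.
- With a nonempty buffer, it emits any right letter. If this matches the head of the buffer, the head is removed. Otherwise the next state is $B$ if $\mathtt e$ has been emitted, and $U$ if not.
- With an empty buffer after $\mathtt e$, it is not rewritten.

Give $S$ copies of the productions of the initial state. The checker then derives $lB\tilde y$ from $S$ exactly when
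$$l\in\Lambda^*\mathtt e,\quad y\in\Gamma^*,\quad\text{and }f(l)\text{ clashes with }y. \tag{3}$$

**The probes.** Add a state $W$ with productions $W\to aW$ for $a\in\Lambda$ and $W\to\mathtt eB$. Probe every letter and state introduced so far. For each generator state $X$, add the further axiom $Wz_X$.

This completes $G$; let $L=\mathcal L(G)$. The grammar is linear, and it is in Chomsky normal form when $|x|=1$. It is also unambiguous. The probe letters and the state in a sentence determine its axiom, together with the first letter in the case of the checker. Determinism then fixes each subsequent step.

**Lemma 8** *Every valid production that is not derivable in $G$ has the form $X\to v\,\mathtt eB\,\tilde y$, where $X$ is a generator state, $v\in\Lambda^*$, $y\in\Gamma^*$ and $|v|_{\mathtt t}\notin K$. Conversely, if $n\notin K$ then $A\to\mathtt t^n\mathtt eB$ is valid and not derivable.*

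**Proof** Let $X\to\beta$ be valid and underivable. Then $X$ is neither $S$ nor a probe letter, and $\beta z_X\in L$. This sentence must come from the axiom $Wz_X$. So $X$ is a generator state, and $\beta$ is either $vW$ or $v\mathtt eB\tilde y$. The first is impossible, since $X$ has contexts without probe letters and $W$ has none.

In the second case suppose that $n=|v|_{\mathtt t}\in K$. Choose $\sigma$ by (1), and insert $\beta$ in a context of $X$ of the form (2). The image under $f$ of the part left of $B$ is
$$g(\sigma)\,\sharp\,1^n\dashv\;=\;x\,\sharp\,h(\sigma)\dashv.$$
This is a prefix of the reversed right part. By (3) the string is not in $L$, contradicting validity.

Now let $n\notin K$. A context of $A$ ending in some $z_X$ accepts $\mathtt t^n\mathtt eB$ through the axiom $Wz_X$. Every other context of $A$ has the form (2). By (1), the strings $g(\sigma)\sharp1^n{\dashv}$ and $x\sharp h(\sigma){\dashv}$ differ. Each contains $\dashv$ only at its end, so they clash, and (3) applies. Thus the production is valid. It is underivable because $B$ is not reachable from $A$. ■

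In particular no unary production is valid, and so the terminals have incomparable distributions.

**Theorem 9** *For every $r\ge2$ the following are equivalent: (i) $r\in\mathrm{Sp}(L)$; (ii) $G\in\mathfrak G_r$; (iii) $r>|x|$ and $\{0,\dots,r-2\}\subseteq K$.*

**Proof** Lemmas 8 and 7(b) show that (iii) implies (ii), which implies (i).

Suppose that $H\in\mathfrak G_r$ generates $L$. By Lemma 7(a) it is plain. The binary productions of $G$ are irredundant, because no unary production is valid, and so they belong to $H$. The axiom $Q_0\tilde x$ is also irredundant. It does not contain $B$, so by Lemma 8 both halves of a splitting would be derivable, contradicting unambiguity. By Lemma 7(a) it too belongs to $H$.

Thus $H$ contains $G$, and since $H$ is LUA, $H=G$. Hence $r>|x|$, and by (F2) all valid productions of rank at most $r$ are derivable. The production $A\to\mathtt t^n\mathtt eB$ has rank $n+2$, so Lemma 8 gives $n\in K$ for all $n\le r-2$. ■

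Choosing $|x|=p-1$ and $K=\{n\mid n\le q-2\}$ shows that every interval from $p$ to $q$, with $p$ finite and $2\le p\le q\le\infty$, is a spectrum.

### 4.1. Decision problems

**Corollary 10**

*(a) For each $r\ge2$, membership in $\mathfrak G_r$ is $\Sigma^0_1$-complete.*

*(b) It is undecidable whether a PCFG with rational probabilities defines the same distribution as a member of $\bigcup_r\mathfrak P_r$.*

*(c) Membership in $\bigcap_{r\ge2}\mathfrak G_r$ is $\Pi^0_2$-complete, even for grammars known to lie in $\mathfrak G_2$.*

*All three hold for anchored, minimal, unambiguous linear grammars in Chomsky normal form. Without the normal form, (b) also holds for a family of grammars over a fixed alphabet that differ in only one production.*

**Proof** The upper bounds follow from Lemma 6. For (a), take $|x|=1$, and let $K$ be $\mathbb N$ if a given machine halts and empty otherwise.

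For (b), use the same $K$. Give the anchoring production of each rewritable state probability $1/2$, and distribute the remaining probabilities uniformly. By linearity the expected length is finite. If the machine halts, this PCFG is in $\mathfrak P_{|x|+1}$. If not, no member of any $\mathfrak P_r$ even has the same support. With a fixed universal $\mathcal R$, only the axiom $Q_0\tilde x$ depends on the machine.

For (c), take $|x|=1$ and $K=\{0\}\cup\{n+1\mid n\in E\}$ for a given r.e. set $E$. Then $G\in\mathfrak G_2$, and $G$ lies in every $\mathfrak G_r$ iff $E=\mathbb N$. ■

In (a) the only condition that can fail is completeness. One might hope to replace it by a weaker condition that can be checked. This is impossible if the language is still to determine the grammar.

**Theorem 11** *Let $\mathcal C\supseteq\mathfrak G_2$ be any class of CFGs in which grammars with the same language are isomorphic. Then $\mathcal C$ is undecidable. It is also undecidable whether an anchored grammar in Chomsky normal form is LUA.*

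**Proof** Take $|x|=1$, and let $G'$ be $G$ with the additional production $\pi=A\to\mathtt eB$. If $0\notin K$ then $\pi$ is valid. In that case $G$ and $G'$ are nonisomorphic grammars for $L$, and $\pi$ is not LUA. We show that if $0\in K$ then $G'\in\mathfrak G_2$. It follows that $0\in K$ iff both grammars are in $\mathcal C$, and also iff $G'$ is LUA.

Assume $0\in K$. The axioms $Wz_X$ ensure that $G$ and $G'$ have the same sentences with probe letters, and $W$ still occurs only in those. So, as in Lemma 8, a production of rank at most two that is valid for $G'$ and not in $G$ must be $X\to\mathtt eB$ with $X$ a generator state.

Choose $\sigma$ by (1) for $n=0$, and let $w_X$ be obtained by inserting $\mathtt eB$ in a context (2) of $X$. The checker does not derive $w_X$. The states of $G'$ are still deterministic, so a derivation of $w_X$ from the generator axiom must reach $X$ with only $\mathtt e$ left to emit. It can finish only if $X=A$.

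Hence $G'$ contains all valid binary productions, and there are no valid unary ones. It is therefore complete and minimal. The sentence $w_A$ shows that $\pi$ is LUA. Each remaining production is used in a sentence of length two, or in a sentence $\beta z_Y$ with $Y\to\beta$ in $G$. A tree using $\pi$ yields at least three symbols, including $B$, and any probe letter in it belongs to a generator state. So none of these sentences has a tree using $\pi$, and they remain unambiguous. ■

### 4.2. Arbitrary context-free languages

When the input is an arbitrary CFG, the lower end of the spectrum is also out of reach. The passage from hardness to a size bound below follows Hartmanis (1983).

**Theorem 12** *Given a CFG, it is $\Sigma^0_2$-complete whether its language has a nonempty spectrum. The least element of the spectrum is not bounded by any function of the size of the CFG that is computable with a halting oracle.*

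**Proof** The property says that there is a grammar in some $\mathfrak G_r$ with the given language. This is $\Sigma^0_2$ by Lemma 6.

For hardness, let $D\subseteq\Delta^+$ be the set of accepting computations of a deterministic machine that accepts at least one input. Its complement is effectively context-free (Hartmanis, 1967). By starting each computation with a special letter, we ensure that no word of $D$ is a proper suffix of another. Let $F$ be the set of suffixes of words of $D$, including those words and the empty string. With new letters $\mathtt c,p,q$, consider the context-free language
$$\mathtt c\,\Delta^*p\ \cup\ \mathtt c\,(\Delta^*\setminus D)\,q\ \cup\ \{Xz_X,\ z_X\bar z_X\mid X\in\Delta\cup\{\mathtt c,q\}\}.$$
Apart from axioms and anchoring productions, its valid productions are $p\to vp$ with $v\in\Delta^+$ and $p\to vq$ with $v\in\Delta^*\setminus F$. None is unary, so Lemma 7 applies. Every axiom $\mathtt cvq$ with $v\in F\setminus D$ is valid and irredundant. If $D$ is infinite there are infinitely many of these, and the spectrum is empty.

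If $D$ is finite, take those axioms, the axiom $\mathtt cp$ and the probe axioms, together with
$$p\to dp\quad(d\in\Delta),\qquad p\to dvq\quad(d\in\Delta,\ v\in F,\ dv\notin F).$$
A word outside $F$ has exactly one suffix $dv$ of the last kind. So this grammar generates the language unambiguously and derives every valid production. By Lemmas 7(b) and 4 the spectrum begins at its rank, which exceeds the length of every word of $D$.

Thus the spectrum is nonempty iff the machine accepts finitely many inputs. Given a bound as in the statement, a halting oracle would decide finiteness by asking whether $D$ has a word longer than the bound. This is impossible. ■

## 5. Regular languages

For a finite monoid $M$, let $R_M(k)$ be the least length at which every word over $M$ contains $k$ consecutive nonempty factors with the same idempotent product. Jecker (2021) proves that $R_M(k)\le(k|M|^4)^{\ell}$, where $\ell$ is the regular $\mathcal D$-length of $M$. He also shows that $\ell=(n^2+n+2)/2$ for the monoid of $n\times n$ Boolean matrices.

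**Theorem 13** *Suppose that $G\in\mathfrak G_r$ and that $L=\mathcal L(G)$ is recognised by a homomorphism $\mu:\Sigma^*\to M$ with $M$ finite. Then*
$$\mathrm{rk}(G)\le4R_M(3|M|^2+5).$$
*In particular $\mathrm{rk}(G)\le2^{O(n^4)}$ if $L$ is accepted by a nondeterministic automaton with $n$ states.*

**Proof** Put $k=3|M|^2+5$ and $R=R_M(k)$. Suppose that some production has rank above $4R$. By Lemma 5 there is a string $\alpha$ of nonterminals whose only reduction uses it. Let $w=\phi(\alpha)$. We shall find an anchor $a=\phi(A)$ and a factorisation $w=\lambda\beta\rho$ with
$$2\le|\beta|\le4R,\qquad a^\triangleright\subseteq\beta^\triangleright,\qquad\lambda a\rho\in L. \tag{4}$$
By completeness, $A$ then derives the factor of $\alpha$ corresponding to $\beta$. The last step of this derivation is a reduction of $\alpha$ of rank at most $4R$, which is a contradiction. The idea is to pump $w$ everywhere, find a constituent of intermediate length, and carry it back to $w$.

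*Choosing where to pump.* Divide $w$ into segments of length at least $R$ and less than $2R$. The first $R$ letters of each segment contain consecutive nonempty blocks $u_1,\dots,u_k$ with a common idempotent image $\eta$. A *cut* of a block is a factorisation $u_j=ps$, and its *type* is $(\mu(p),\mu(s))$.

We choose $i$ with $3\le i\le k-2$ such that every type occurring in $u_i$ or $u_{i+1}$ also occurs in some $u_j$ with $i+3\le j\le k-1$. This is possible. A type whose last occurrence among $u_1,\dots,u_{k-1}$ is in $u_j$ can disqualify only $i\in\{j-2,j-1,j\}$, and there are $3|M|^2+1$ candidates.

In every segment replace $u_i$ by the *zone* $u_i^N$, where $N=2rR+1$. The resulting word $w'$ is in $L$. In a tree for $w'$, descend from the root through a longest child until the yield first has length at most $2rR$. We reach a nonterminal $A\ne S$ with yield $\beta'$, where
$$w'=\lambda'\beta'\rho',\qquad2R<|\beta'|<N.$$
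Its anchor $a$ satisfies $a^\triangleright\subseteq\beta'^{\,\triangleright}$ and $\lambda'a\rho'\in L$. For (4) it remains to factor $w=\lambda\beta\rho$ with the same three images under $\mu$, and with $2\le|\beta|\le4R$.

*Case 1: $\beta'$ lies within $u_{i-1}u_i^Nu_{i+1}$ in some segment.* As $|\beta'|>2R$, a whole block separates the blocks containing its ends. So its left end is a cut $ps$ of $u_{i-1}$ or of a copy of $u_i$. Its right end is a cut $p's'$ of a copy of $u_i$ or of $u_{i+1}$. Writing $w=w_0u_1\cdots u_kw_1$, the three images are
$$\mu(w_0)\,\eta\,\mu(p),\qquad\mu(s)\,\eta\,\mu(p'),\qquad\mu(s')\,\eta\,\mu(w_1).$$
In $w$, put the left end at the same cut of $u_{i-1}$ or $u_i$. Put the right end at a cut with the type of $p's'$ in some $u_j$ with $i+3\le j\le k-1$. The images are unchanged, and $\beta$ contains $u_{i+1}u_{i+2}$ and lies within one segment.

*Case 2: otherwise.* No zone contains both ends of $\beta'$. Shrink each zone to a single copy of its block, retaining the copy containing an end of $\beta'$ if there is one. If the left end lies in a zone, then $\beta'$ continues beyond the following block $u_{i+1}$. The copies deleted to the left and right of that end are therefore absorbed by $u_{i-1}$ and $u_{i+1}$ respectively. The right end is symmetric. So the three images are unchanged.

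Since $|\beta'|<N$, the factor $\beta'$ contains no whole zone. Hence $\beta$ meets at most two segments, and $|\beta|<4R$. Finally, either $\beta=\beta'$ or $\beta$ properly contains a block, so $|\beta|\ge2$. ■

The bound cannot be made polynomial. We use cycles of prime length, as is familiar for unary automata (Chrobak, 1986). Let $q_1,\dots,q_k$ be the first $k\ge2$ primes, with product $m$. Consider the language
$$\{c_i\,a^jp\mid1\le i\le k,\ j\ge0,\ q_i\text{ divides }j\},$$
with $a$ and each $c_i$ probed. It has a deterministic automaton with $n=\sum_iq_i+O(k)$ states.

Apart from axioms and anchoring productions, the valid productions are $p\to a^jp$ for positive multiples $j$ of $m$. Take the production $p\to a^mp$, the probe axioms, and as further axioms the sentences $c_ia^jp$ with $j<m$. By Lemmas 7(b) and 4, the spectrum begins at $m+1$. By the prime number theorem this is $e^{(1+o(1))\sqrt{n\ln n}}$. The example also applies to distributions, since both the grammar and the automaton can assign probabilities proportional to $2^{-|w|}$.

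**Theorem 14** *From a finite automaton for $L$ one can compute $\mathrm{Sp}(L)$ and, if it is nonempty, the corresponding grammar.*

**Proof** Inclusion of distributions in a regular language is decidable. Choose one terminal for each essential distribution, and a nonterminal that it is to anchor. Let $H_r$ consist of the productions of rank at most $r$ that are valid and irredundant with respect to $L$. This grammar is anchored: $A\to\phi(A)$ is irredundant, and any other valid $B\to\phi(A)$ splits through $A$. By (F3) it is the only candidate in $\mathfrak G_r$. By Lemma 4 and Theorem 13, only finitely many $r$ need be tried.

Let $T$ be the regular set consisting of $S$ and the strings $\alpha$ without $S$ such that $\phi(\alpha)\in L$. It is closed under the productions of $H_r$, which have no unary cycle. So $H_r$ generates $L$ iff every member of $T$ other than $S$ arises in one step from a member of $T$. This is an inclusion between regular sets.

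If it holds, then $H_r$ is complete and minimal, and $T$ is its set of sentential forms. The forms with a marked reduction make up a regular set, as do those with two distinct marked reductions. So by Lemma 5, we can test LUA by testing regular sets for emptiness. This finds the least element of the spectrum and its grammar $H$, if they exist.

For the other end, let $T_A$ be the regular set consisting of $A$ and its valid right hand sides. By the same argument, all valid productions of rank at most $r$ are derivable iff, for each $A$, every member of $T_A\setminus\{A\}$ of length at most $r$ arises in one step from $T_A$. The exceptions form a regular set. If there are none, the spectrum is infinite. Otherwise it ends one below the length of the shortest exception. ■

### 5.1. Parameters

**Theorem 15** *It is decidable whether the distribution $\mathbb P$ of a probabilistic finite automaton with rational weights is defined by a member of $\bigcup_r\mathfrak P_r$.*

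**Proof** The support is regular. By Theorem 14 we either answer no or obtain the only possible underlying grammar $H$.

Suppose that positive weights $\theta$ on $H$ define $\mathbb P$. Put $\kappa_S=1$ and $\kappa_A=\theta(A\to\phi(A))$. Divide the weight of each production of $A$ by $\kappa_A$, and multiply it by $\kappa_B$ for each occurrence of a nonterminal $B$ on its right. This preserves the weights of complete trees and gives each anchoring production weight one. Now $\mathbb P(\phi(\alpha))$ is the total weight of the partial trees with frontier $\alpha$. A form $\lambda\beta\rho$ supplied by Lemma 5 therefore gives
$$\theta(A\to\beta)=\frac{\mathbb P(\phi(\lambda\beta\rho))}{\mathbb P(\phi(\lambda A\rho))},$$
with denominator $1$ when $A=S$. So there is just one candidate for these weights, and it is positive, rational and computable.

To test it, let $F_A$ be the power series in noncommuting variables $\Sigma$ generated from $A$. Let $p_A=\sum\theta(A\to\beta)\,\phi(\beta)$, summed over the productions of $A$ other than $A\to\phi(A)$. Define two substitutions, fixing all terminals other than the chosen anchors, by
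$$\Psi(\phi(A))=F_A,\qquad\Phi(\phi(A))=\phi(A)-p_A\qquad(A\neq S).$$
The grammar equations are $F_A=\phi(A)+\Psi(p_A)$ for $A\neq S$, and $F_S=\Psi(p_S)$. Hence $\Psi\Phi$ is the identity; this is the classical inversion of a series by a sum over trees. Neither substitution introduces constant terms, so both act on the finite-dimensional spaces of truncated series. They are therefore mutually inverse.

Thus $F_S=\mathbb P$ iff $\Phi(\mathbb P)=p_S$. Rational series over $\mathbb Q$ are effectively closed under substitution of polynomials without constant term, and their equality is decidable (Berstel and Reutenauer, 2011). So we can test this equation.

If it holds, each nonterminal has finite total weight, and normalising gives a PCFG for $\mathbb P$. Its expected length is finite because $\mathbb P$ comes from a finite automaton. ■

## 6. Conclusion

These results leave the consistency of Clark's algorithm untouched. They limit what can be known about when its guarantee applies. Even with an unambiguous linear target in hand, one cannot in general check the hypothesis, and no enlargement of the class that keeps the isomorphism theorem repairs this. For finite-state sources one can compute exactly which values of $r$ are covered.

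Some quantitative questions remain. Theorem 12 concerns languages; we do not know whether the rank has a computable bound when the grammar must reproduce the *distribution* of a given PCFG. There is also a gap between the exponents in our two bounds for automata. Finally, the fixed alphabet in Corollary 10 comes from a universal machine, and we do not know how small it can be made.

## References

Jean Berstel and Christophe Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

Meera Blattner. The unsolvability of the equality problem for sentential forms of context-free grammars. *Journal of Computer and System Sciences*, 7:463–468, 1973.

W. Bucher and J. Hagauer. It is decidable whether a regular language is pure context-free. *Theoretical Computer Science*, 26:233–241, 1983.

Marek Chrobak. Finite automata and unary languages. *Theoretical Computer Science*, 47:149–158, 1986.

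Alexander Clark. Beyond Chomsky normal form: Extending strong learning algorithms for PCFGs. In *Proceedings of the International Conference on Grammatical Inference*, 2021.

Alexander Clark and Nathanaël Fijalkow. Consistent unsupervised estimators for anchored PCFGs. *Transactions of the Association for Computational Linguistics*, 8:409–422, 2020.

Robert W. Floyd. New proofs of old theorems in logic and formal linguistics. Technical report, Computer Associates, 1964.

Juris Hartmanis. Context-free languages and Turing machine computations. In *Proceedings of Symposia in Applied Mathematics*, volume 19, pages 42–51, 1967.

Juris Hartmanis. On Gödel speed-up and succinctness of language representations. *Theoretical Computer Science*, 26:335–342, 1983.

Ismaël Jecker. A Ramsey theorem for finite monoids. In *Proceedings of STACS*, 2021. arXiv:2101.05895.

Makoto Kanazawa and Tobias Kappé. Decision problems for Clark-congruential languages. In *Proceedings of the International Conference on Grammatical Inference*, 2018. arXiv:1805.04402.

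Hermann A. Maurer, Arto Salomaa, and Derick Wood. Pure grammars. *Information and Control*, 44:47–72, 1980.

Hartley Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

Arto Salomaa. On sentential forms of context-free grammars. *Acta Informatica*, 2:40–49, 1973.
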